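\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem*{hoeffding}{Hoeffding Inequality}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\De}{\mathcal{D}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Round}{\textnormal{\textsc{Round}}}
\newcommand{\Extend}{\textnormal{\textsc{Extend}}}

\begin{document}

\title{Approximate Nash Equilibria of Normalized Tree Polymatrix Games\\ in Time $n\cdot m^{O(\log m/\varepsilon^2)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic algorithm that computes an $\varepsilon$-well-supported Nash equilibrium of an $n$-player, $m$-action polymatrix game on a tree with $n\cdot m^{O(\log m/\varepsilon^2)}$ arithmetic operations. The degrees are arbitrary, and the payoffs are assumed to satisfy the normalization of Barman, Ligett, and Piliouras (2015), or a weaker condition that we introduce. Their algorithm finds an $\varepsilon$-Nash equilibrium in expected time $m^{O(\log m\,\log(mn/\varepsilon)/\varepsilon^4)}$. Our cost per player is the Lipton--Markakis--Mehta bound for one bimatrix game, whose exponent is essentially optimal under the PCP and exponential-time conjectures for PPAD.

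The algorithm rests on an existence theorem that only requires utilities to lie in $[0,1]$. Every such tree polymatrix game has an $\varepsilon$-well-supported equilibrium in which each player randomizes uniformly over a multiset of $O(\log m/\varepsilon^2)$ actions, whatever the number of players.
\end{abstract}

\section{Introduction}

Computing a Nash equilibrium is PPAD-complete already for two players~\cite{DGP,CDT}, and much effort has therefore gone into additive approximation. For two players with $m$ actions each, the cost of approximation is now well understood. Lipton, Markakis, and Mehta~\cite{LMM} find an $\varepsilon$-Nash equilibrium in time $m^{O(\log m/\varepsilon^2)}$, and conditional lower bounds of Rubinstein~\cite{R16} and Golowich~\cite{Gol} nearly match this.

A \emph{polymatrix game} places a bimatrix game on every edge of a graph. Each vertex uses a single strategy in all of her games and collects the total payoff. On general graphs, a $(1/2+\varepsilon)$-Nash equilibrium can be found in polynomial time~\cite{DFSS}, but small constant error is PPAD-hard, even with two actions and bounded degree~\cite{R15}. On trees, exact equilibria remain PPAD-hard with a constant number of actions~\cite{DFS20}. A tree on $n$ vertices consists of $n-1$ bimatrix games, coupled through the players they share. We ask \emph{whether this coupling makes approximation more expensive than the bound for solving the edges one by one.}

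Dynamic programming for games on trees goes back to Kearns, Littman, and Singh~\cite{KLS}, whose running time is exponential in the degree. The work closest to ours is that of Barman, Ligett, and Piliouras~\cite{BLP}. They allow arbitrary degrees and assume that the game is \emph{normalized}; the main example is a game in which each player receives the average of edge payoffs lying in $[0,1]$. Their Las Vegas algorithm finds an $\varepsilon$-Nash equilibrium in expected time
\[
m^{O\left(\frac{\log m\,(\log m+\log n-\log\varepsilon)}{\varepsilon^4}\right)},
\]
and for constant degree they obtain $m^{O((\log m+\log n)/\varepsilon^2)}$. Ortiz and Irfan~\cite{OI} later gave a deterministic algorithm that does not need the edge payoffs to shrink with the degree. It takes time $n\,(md/\varepsilon)^{O(m)}$ on trees of maximum degree $d$. Deligkas, Fearnley, and Savani~\cite{DFS17} handle constrained equilibria and bounded treewidth, also in time exponential in $m$. To our knowledge, the bound of~\cite{BLP} is still the best published one when the number of actions is large.

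\paragraph{Results.}
We show that an $\varepsilon$-Nash equilibrium of a normalized tree polymatrix game can be computed deterministically with
\[
n\cdot m^{O\left(\frac{\log m}{\varepsilon^2}\right)}
\]
arithmetic operations (Theorem~\ref{thm:main}). This divides the exponent of~\cite{BLP} by $\log(mn/\varepsilon)/\varepsilon^2$ and makes the dependence on $n$ linear. The equilibrium is moreover \emph{well supported}: every action that is played is within $\varepsilon$ of a best response. For fixed $\varepsilon$, the running time is polynomial in $n$ as long as $m\le 2^{O(\sqrt{\log n})}$. On trees of unrestricted degree, the earlier bounds are polynomial only for constant $m$.

Little room is left in this bound. The input has size proportional to $n$, and a bimatrix game is a normalized game on one edge. For such games, time $m^{\log^{1-o(1)}m}$ is necessary at some constant $\varepsilon$ under the exponential-time hypothesis for PPAD~\cite{R16}. If one also assumes the PCP conjecture for PPAD, then time $m^{(\log m/\varepsilon^2)^{1-c}}$ is impossible for every constant $c>0$ and every slowly decreasing $\varepsilon=\varepsilon(m)$ that is $o(1)$ and $\omega(m^{-1/2})$~\cite[Theorem~1.1]{Gol}.

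We also weaken the normalization. Suppose only that utilities lie in $[0,1]$. The \emph{weight} of a neighbor for a player is the largest change that this neighbor can cause in the player's utility. A neighbor is \emph{heavy} if her weight exceeds a threshold of order $\varepsilon^2/\log m$, fixed in Section~\ref{sec:prelim}. If the heavy neighbors of every player have total weight at most $W$, our algorithm uses $n\cdot m^{O((1+W)\log m/\varepsilon^2)}$ operations. Normalized games have $W=O(1)$. So do games in which players take arbitrary weighted averages of edge payoffs in $[0,1]$. In general $W$ can be as large as $m$, so we do not obtain quasi-polynomial time for all games with utilities in $[0,1]$, a question raised in~\cite{BLP}.

Our structural result needs no bound on $W$. Every tree polymatrix game with utilities in $[0,1]$ has an $\varepsilon$-well-supported equilibrium whose strategies are uniform over multisets of size $O(\log m/\varepsilon^2)$ (Theorem~\ref{thm:sparse}). The general bound of Babichenko, Barman, and Peretz~\cite{BBP} for $\varepsilon$-Nash equilibria, on which~\cite{BLP} relies, is $O(\log(mn/\varepsilon)/\varepsilon^2)$.

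\paragraph{Techniques.}
We keep the bottom-up dynamic program of~\cite{KLS,BLP}. We change the set of strategies that it searches and the way it combines the children of a player.

Small supports are usually obtained by sampling from an exact equilibrium~\cite{Alt,LMM,BBP}. A sample of size $O(\log m/\varepsilon^2)$ cannot preserve everybody's payoffs: the center of a star may have one leaf for every subset of her actions, whose payoff is the probability of that subset. We therefore allow the sample to disturb some children, and we give each disturbed subtree an entirely new exact equilibrium. The disturbed children have small total influence on their parent, so she barely notices the replacement. We repeat this from the root downwards. Each player is affected a constant number of times, and errors do not accumulate with depth.

To combine children, one must select an admissible strategy for each of them so that the sum of their payoff contributions makes the parent's strategy nearly optimal. For children of small weight we follow the idea of~\cite{BLP}, which is to solve a convex relaxation and round it. We do this deterministically and in linear time, using Blackwell's approachability argument~\cite{Bla} and Raghavan's method of pessimistic estimators~\cite{Rag}. For children of large weight the relaxation is too weak, and~\cite{BLP} enumerates all tuples of their strategies. We instead enumerate one short hint, which divides a single budget of samples among the heavy children in proportion to their weights. A child may receive only two samples, so the hint need not approximate any individual strategy. We show that greedy rounding nevertheless turns a typical hint into an admissible tuple with nearly the right \emph{sum}. Bernasconi, Castiglioni, Celli, and Farina~\cite{BCCF} also enumerate sparse points and map them into a feasible set. Their sets are convex, whereas ours are products of arbitrary finite sets.

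\section{Notation and Preliminaries}
\label{sec:prelim}

There are $n$ players, each with action set $[m]$, where $m\ge2$. Mixed strategies are elements of the simplex $\Delta^m$, and $e_a$ is the pure strategy $a$. Given $\varepsilon\in(0,1]$, let $\ell$ be the smallest even integer with $2^\ell\ge4m$, and put
\[
\delta:=\frac1{\lceil 15/\varepsilon\rceil},\qquad k:=\frac{4\ell}{\delta^2}.
\]
Then $\varepsilon/16\le\delta\le\varepsilon/15$, and $k$ is an integer of order $\log m/\varepsilon^2$.

\paragraph{Polymatrix Games.}
The players are the vertices of a tree, and $p\sim q$ denotes adjacency. For each ordered pair $p\sim q$ there is a real $m\times m$ matrix $A_{p,q}$. At a profile $x$, the \emph{payoff vector} of $p$ is $\sum_{q\sim p}A_{p,q}x_q$; its $j$th coordinate is her expected utility from action $j$. The game is \emph{bounded} if all payoff vectors lie in $[0,1]^m$. All games in this paper are bounded. We root the tree at a player $r$. The children of $q$ form the set $\Ch(q)$, and her proper descendants form the set $\De(q)$.

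The \emph{regret} of a strategy $y$ against a vector $u\in\mathbb R^m$ is
\[
R(y,u):=\max_{j\in[m]}u_j-\min_{i\in\supp y}u_i .
\]
The regret of a player at a profile is the regret of her strategy against her payoff vector. Directly from the definition,
\begin{equation}
\label{eq:stable}
R(y',u')\le R(y,u)+2\|u-u'\|_\infty\qquad\text{whenever }\supp y'\subseteq\supp y .
\end{equation}

\begin{definition}[Well-supported equilibrium]
A profile is an $\varepsilon$-well-supported Nash equilibrium if every player has regret at most $\varepsilon$.
\end{definition}

At such a profile no player gains more than $\varepsilon$ by deviating, so it is in particular an $\varepsilon$-Nash equilibrium. By Nash's theorem~\cite{Nash}, every finite game has a profile at which all regrets are zero.

Let $\rho_{p,q}(j)$ be the difference between the largest and the smallest entry in row $j$ of $A_{p,q}$. The neighbors of $p$ can simultaneously maximize, or simultaneously minimize, their contributions to the payoff of action $j$. Boundedness therefore gives
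\begin{equation}
\label{eq:rowsum}
\sum_{q\sim p}\rho_{p,q}(j)\le1\qquad\text{for all $p$ and $j$}.
\end{equation}
Also, for all $x,x'\in\Delta^m$,
\begin{equation}
\label{eq:range}
\big|(A_{p,q}(x-x'))_j\big|\le\tfrac12\|x-x'\|_1\,\rho_{p,q}(j)\le\rho_{p,q}(j).
\end{equation}

\begin{definition}[Heavy load]
The weight of a neighbor $q$ for $p$ is $w_{p,q}:=\max_j\rho_{p,q}(j)$. The neighbor is heavy for $p$ if $w_{p,q}>1/k$, and light otherwise. The heavy load of the game at accuracy $\varepsilon$ is
\[
W:=\max_p\sum_{q\sim p:\ w_{p,q}>1/k}w_{p,q}.
\]
\end{definition}

\begin{definition}[Normalized game~\cite{BLP}]
\label{def:norm}
A bounded game is normalized if, for every player $p$ of degree $d$, all entries of the matrices $A_{p,q}$ lie in $[0,\max\{1/d,\beta_d\}]$, where $\beta_d:=\varepsilon/(2\sqrt{6d\log m})$.
\end{definition}

Normalized games have $W=O(1)$. Indeed, consider a player of degree $d$. If $\beta_d\le1/d$, the weights of her neighbors sum to at most $1$. If $\beta_d>1/d$ and she has a heavy neighbor, then $\beta_d>1/k$, and the weights sum to at most
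\begin{equation}
\label{eq:normalized}
d\beta_d<k\,d\beta_d^2=\frac{k\varepsilon^2}{24\log m}=O(1).
\end{equation}
The condition $W=O(1)$ is considerably weaker than Definition~\ref{def:norm}. The threshold $1/k$ does not decrease with the degree, and every player may have a constant number of neighbors of constant weight.

\paragraph{Uniform Probability Distributions.}
Let $U_b$ be the set of strategies of the form $(e_{a_1}+\dots+e_{a_b})/b$, so that $|U_b|\le m^b$. We write $U:=U_k$. A \emph{$b$-sample} of $x\in\Delta^m$ is the random element of $U_b$ obtained by drawing $a_1,\dots,a_b$ independently from $x$. Its mean is $x$, and its support is contained in $\supp x$. We will use the following tail bound~\cite{Hoe}.

\begin{hoeffding}
Let $Z$ be a sum of independent random variables, the $i$th of which takes values in an interval of length $c_i$. If $\sum_ic_i^2\le v$ for some $v>0$, then $\Pr(|Z-\E Z|>t)\le2\exp(-2t^2/v)$ for all $t>0$.
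\end{hoeffding}

\section{Small-Support Equilibria}
\label{sec:sparse}

This section shows that $U^n$ contains an $8\delta$-well-supported equilibrium. When $\delta\le1/m$, it will suffice to round probabilities. The two lemmas below treat the case $\delta>1/m$.

Suppose that player $q$ switches from strategy $x$ to strategy $y$. A child $c$ of $q$ is \emph{disturbed} if $\|A_{c,q}(y-x)\|_\infty>\delta$. Let $B_q(x,y)$ be the set of disturbed children. We call $y$ a \emph{proxy for $x$ at $q$} if $y\in U$, $\supp y\subseteq\supp x$, and
\begin{equation}
\label{eq:proxy}
\sum_{c\in B_q(x,y)}\rho_{q,c}(j)\le\delta\qquad\text{for all }j\in[m].
\end{equation}
Being disturbed concerns the effect of $q$ on a child, whereas \eqref{eq:proxy} limits the effect of the disturbed children on $q$.

\begin{lemma}
\label{lem:proxy}
Let $\delta>1/m$, and let $q$ be a player.
\begin{enumerate}
\item[(a)] Every $x\in\Delta^m$ has a proxy at $q$.
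\item[(b)] For any strategies $(x_c)_{c\in\Ch(q)}$, one can choose a proxy $y_c$ for $x_c$ at each child $c$ so that
\[
\Big\|\sum_{c\in\Ch(q)}A_{q,c}(y_c-x_c)\Big\|_\infty\le2\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma:=2m\exp(-2k\delta^2)=2m\exp(-8\ell)$. Then $\gamma\le2m(4m)^{-8}$, and so $(1+m^4)\gamma<1$.

(a) Let $Y$ be a $k$-sample of $x$, and let $c\in\Ch(q)$. Each coordinate of $A_{c,q}Y$ is a sum of $k$ independent variables, each lying in an interval of length at most $1/k$. By Hoeffding's inequality and a union bound over the coordinates, $\Pr(c\in B_q(x,Y))\le\gamma$. By \eqref{eq:rowsum}, the left-hand side of \eqref{eq:proxy} then has expectation at most $\gamma$ for each $j$. Markov's inequality and a union bound over $j$ give
\begin{equation}
\label{eq:fail}
\Pr(Y\text{ is not a proxy for $x$ at $q$})\le m\gamma/\delta\le m^2\gamma<1 .
\end{equation}

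(b) Take independent $k$-samples $Y_c$ of the strategies $x_c$. Coordinate $j$ of $\sum_cA_{q,c}Y_c$ is a sum of independent variables, $k$ for each child $c$, lying in intervals of length $\rho_{q,c}(j)/k$. By \eqref{eq:rowsum} the squared lengths sum to at most $1/k$. Hence, except with probability at most $\gamma$,
\begin{equation}
\label{eq:event1}
\Big\|\sum_{c\in\Ch(q)}A_{q,c}(Y_c-x_c)\Big\|_\infty\le\delta .
\end{equation}
Let $J$ be the set of children $c$ such that $Y_c$ is not a proxy for $x_c$ at $c$. Applying \eqref{eq:fail} at $c$ gives $\Pr(c\in J)\le m^2\gamma$. By \eqref{eq:rowsum}, Markov's inequality and a union bound, except with probability at most $m\cdot m^2\gamma/\delta\le m^4\gamma$ we have
\begin{equation}
\label{eq:event2}
\sum_{c\in J}\rho_{q,c}(j)\le\delta\qquad\text{for all }j\in[m].
\end{equation}
Some outcome therefore satisfies both \eqref{eq:event1} and \eqref{eq:event2}. For this outcome, let $y_c:=Y_c$ when $c\notin J$. When $c\in J$, let $y_c$ be any proxy for $x_c$ at $c$, which exists by (a). By \eqref{eq:range} and \eqref{eq:event2}, these substitutions move each coordinate of the sum in \eqref{eq:event1} by at most $\delta$.
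\end{proof}

The next lemma carries a proxy down through a subtree. Note that a profile on $\{q\}\cup\De(q)$ determines the regrets of all players in $\De(q)$.

\begin{lemma}
\label{lem:repair}
Let $\delta>1/m$. Let $x$ be a profile on $\{q\}\cup\De(q)$ at which all players in $\De(q)$ have regret zero, and let $y$ be a proxy for $x_q$ at $q$. Then there is a profile $\hat x$ on $\{q\}\cup\De(q)$, with all strategies in $U$ and $\hat x_q=y$, at which all players in $\De(q)$ have regret at most $8\delta$, and such that
\begin{equation}
\label{eq:repair}
\Big\|\sum_{c\in\Ch(q)}A_{q,c}(\hat x_c-x_c)\Big\|_\infty\le3\delta .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on the height of $q$. For a leaf there is nothing to prove.

First we define an intermediate profile $x'$ with $x'_q=y$. If a child $c$ is not in $B_q(x_q,y)$, then $x'$ agrees with $x$ on $\{c\}\cup\De(c)$. If $c\in B_q(x_q,y)$, consider the finite game among the players $\{c\}\cup\De(c)$ obtained by fixing the strategy of $q$ to $y$. On these players, let $x'$ be an exact Nash equilibrium of that game.

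At $x'$, a disturbed child has regret zero, and an undisturbed child has regret at most $2\delta$ by \eqref{eq:stable}. All deeper descendants of $q$ have regret zero. Among the children, only the disturbed ones have changed strategy, so \eqref{eq:range} and \eqref{eq:proxy} give
\begin{equation}
\label{eq:reset}
\Big\|\sum_{c\in\Ch(q)}A_{q,c}(x'_c-x_c)\Big\|_\infty\le\delta .
\end{equation}

Next, choose proxies $y_c$ for the strategies $x'_c$ by Lemma~\ref{lem:proxy}(b). For each child $c$, apply the induction hypothesis to $c$, the restriction of $x'$ to $\{c\}\cup\De(c)$, and $y_c$. The resulting profiles are defined on disjoint sets of players. Together with $\hat x_q=y$ they define $\hat x$. Since $\hat x_c=y_c$, Lemma~\ref{lem:proxy}(b) and \eqref{eq:reset} imply \eqref{eq:repair}.

The players in each $\De(c)$ have regret at most $8\delta$ by induction. It remains to consider a child $c$ itself. Her parent plays $y$ at both $x'$ and $\hat x$. By \eqref{eq:repair} for $c$, the contribution of her own children changes by at most $3\delta$ in each coordinate. Moreover, $\supp y_c\subseteq\supp x'_c$. By \eqref{eq:stable}, her regret at $\hat x$ is at most $2\delta+2\cdot3\delta=8\delta$.
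\end{proof}

\begin{theorem}
\label{thm:sparse}
Every bounded polymatrix game on a tree has an $8\delta$-well-supported, and hence $\varepsilon$-well-supported, Nash equilibrium with all strategies in $U_k$, where $k=O(\log m/\varepsilon^2)$.
\end{theorem}

\begin{proof}
Let $x$ be an exact Nash equilibrium. If $\delta>1/m$, take a proxy $y$ for $x_r$ at the root and apply Lemma~\ref{lem:repair}. At the resulting profile the root has regret at most $6\delta$, by \eqref{eq:stable} and \eqref{eq:repair}. Every other player has regret at most $8\delta$.

If $\delta\le1/m$, round the probabilities of each $x_q$ up or down to multiples of $1/k$, keeping their sum equal to one and leaving zeros unchanged. Each strategy moves by at most $m/k\le1/(\delta k)\le\delta$ in the $1$-norm. By \eqref{eq:rowsum} and \eqref{eq:range}, each payoff vector moves by at most $\delta/2$ in every coordinate. All regrets are then at most $\delta$ by \eqref{eq:stable}.
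\end{proof}

\section{Deterministic Algorithm}
\label{sec:alg}

We now describe the dynamic program over $U$. To treat all players alike, we give the root a fictitious parent whose contribution to her payoffs is zero.

For every player $q$ and every strategy $z\in U$ of her parent $p$, the algorithm builds a set $F_q(z)\subseteq U$. It consists of the strategies of $q$ that the algorithm has succeeded in extending to the subtree below $q$. Membership of $y$ is decided by a procedure $\Extend(q,z,y)$, which either fails or returns a tuple $x\in\prod_{c\in\Ch(q)}F_c(y)$. Here and below, a product over the empty index set consists of the empty tuple. Write
\[
u(x):=A_{q,p}z+\sum_{c\in\Ch(q)}A_{q,c}x_c
\]
for the resulting payoff vector of $q$. We require two properties of \Extend.
\begin{itemize}
\item \emph{Soundness.} If it returns $x$, then $R(y,u(x))\le15\delta$.
\item \emph{Completeness.} If some $x^*\in\prod_{c\in\Ch(q)}F_c(y)$ has $R(y,u(x^*))\le8\delta$, then it does not fail.
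\end{itemize}

\begin{algorithm}[ht]
\caption{Well-supported equilibrium of a tree polymatrix game}
\label{alg:main}
{\bf Input:} A bounded polymatrix game on a rooted tree, and $\varepsilon\in(0,1]$.\\
{\bf Output:} An $\varepsilon$-well-supported Nash equilibrium.
\begin{algorithmic}[1]
\FORALL{players $q$, children before parents}
\STATE Set $F_q(z)\leftarrow\varnothing$ for every $z\in U$
\FORALL{$z,y\in U$}
\IF{$\Extend(q,z,y)$ returns a tuple}
\STATE Add $y$ to $F_q(z)$ and store the tuple as $S_q(z,y)$
\ENDIF
\ENDFOR
\ENDFOR
\STATE Give the fictitious parent any $z\in U$, and choose any $x_r\in F_r(z)$ \label{step:root}
\FORALL{players $q$, parents before children}
\STATE Set $(x_c)_{c\in\Ch(q)}\leftarrow S_q(x_p,x_q)$, where $p$ is the parent of $q$
\ENDFOR
\STATE Output $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:dp}
If \Extend{} is sound and complete, then Algorithm~\ref{alg:main} outputs an $\varepsilon$-well-supported Nash equilibrium.
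\end{lemma}

\begin{proof}
Let $\hat x$ be the profile from Theorem~\ref{thm:sparse}, and let the fictitious parent play the strategy $z$ of Step~\ref{step:root}. We claim that $\hat x_q\in F_q(\hat x_p)$ for each player $q$ with parent $p$. By induction on height, the tuple $(\hat x_c)_{c\in\Ch(q)}$ belongs to $\prod_cF_c(\hat x_q)$. It gives $q$ regret at most $8\delta$, so completeness proves the claim. In particular, $F_r(z)\neq\varnothing$.

The downward pass maintains $x_q\in F_q(x_p)$, so every tuple that it requests has been stored. By soundness, each player has regret at most $15\delta\le\varepsilon$ at the output.
\end{proof}

It remains to implement $\Extend(q,z,y)$. Fix its arguments. For $c\in\Ch(q)$, abbreviate $A_{q,c}$, $\rho_{q,c}$, $w_{q,c}$ and $F_c(y)$ to $A_c$, $\rho_c$, $w_c$ and $F_c$. If some $F_c$ is empty, the procedure fails, which is consistent with both requirements. So assume that all the $F_c$ are nonempty. Let $H$ and $L$ be the sets of children that are heavy and light for $q$, respectively.

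\paragraph{Greedy Rounding.}
Both kinds of children are handled with the same subroutine. Let $\zeta$ be a standard Gaussian variable. For $s\in\mathbb R$ and $\tau\ge0$, define
\[
\phi(s,\tau):=\E\,(s+\sqrt\tau\,\zeta)^\ell=\sum_{i=0}^{\ell/2}\binom{\ell}{2i}(2i-1)!!\;\tau^is^{\ell-2i},
\]
where $(-1)!!=1$. This is a polynomial with integer coefficients. Since $\ell$ is even, it is convex in $s$ and nondecreasing in $\tau$.

Consider a subset of $\Ch(q)$, numbered $1,\dots,d$. For $0\le c\le d$ and $s\in\mathbb R^m$, put
\[
\Phi_c(s):=\sum_{j=1}^m\phi\Big(s_j,\ \frac1k\sum_{i=c+1}^d\rho_i(j)\Big).
\]
The subroutine $\Round(t)$ receives \emph{targets} $t=(t_1,\dots,t_d)\in(\Delta^m)^d$ and starts from $s^0:=0$. For $c=1,\dots,d$, it chooses $x_c\in F_c$ so as to minimize $\Phi_c(s^c)$, where
\[
s^c:=s^{c-1}+A_c(x_c-t_c).
\]
Ties are broken by a fixed order. It returns $(x_1,\dots,x_d)$. The subroutine is deterministic and uses $(d+1)\,|U|\,\mathrm{poly}(m,1/\varepsilon)$ operations.

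The following analysis allows the targets to be random. An individual target may then lie far from the convex hull of $F_c$, which is what we will need for heavy children.

\begin{lemma}
\label{lem:round}
Let $(X_1,T_1),\dots,(X_d,T_d)$ be mutually independent pairs of random strategies, with $X_c\in F_c$. Suppose that, for each $c$ and $j$, the variable $(A_c(X_c-T_c))_j$ is a finite sum of independent mean-zero variables $Z_i$, where $|Z_i|\le a_i$ for constants $a_i$ with $\sum_ia_i^2\le\rho_c(j)/k$. Then $x=\Round(T_1,\dots,T_d)$ satisfies
\[
\Pr\Big(\Big\|\sum_{c=1}^dA_c(x_c-T_c)\Big\|_\infty\le\delta\Big)\ge\frac34 .
\]
\end{lemma}

\begin{proof}
Let $Z$ have mean zero, with $|Z|\le a$. Put $V:=s+\sqrt\tau\,\zeta$, and let $\zeta'$ be a standard Gaussian independent of $\zeta$. Then
\begin{align}
\E\,\phi(s+Z,\tau)&\le\frac{\phi(s+a,\tau)+\phi(s-a,\tau)}2=\sum_{i=0}^{\ell/2}\binom{\ell}{2i}a^{2i}\,\E V^{\ell-2i}\nonumber\\
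&\le\E\,(V+a\zeta')^\ell=\phi(s,\tau+a^2).\label{eq:moment}
\end{align}
The first inequality follows from convexity. The second holds because $\E(\zeta')^{2i}\ge1$ and all terms of the sum are nonnegative.

Since $X_c$ is one of the candidates for $x_c$, we always have
\[
\Phi_c(s^c)\le\Phi_c\big(s^{c-1}+A_c(X_c-T_c)\big).
\]
The vector $s^{c-1}$ is a function of $T_1,\dots,T_{c-1}$, so it is independent of $(X_c,T_c)$. Condition on $s^{c-1}$, and in each coordinate $j$ apply \eqref{eq:moment} successively to the summands $Z_i$. This raises the second argument of $\phi$ by at most $\rho_c(j)/k$. As $\phi$ is nondecreasing in that argument, we obtain $\E\,\Phi_c(s^c)\le\E\,\Phi_{c-1}(s^{c-1})$.

Finally, $\Phi_d(s)=\sum_js_j^\ell$, and $\phi(0,\tau)=(\ell-1)!!\,\tau^{\ell/2}\le(\ell\tau)^{\ell/2}$. Using \eqref{eq:rowsum} and the choice of $k$ and $\ell$, we get
\[
\E\,\|s^d\|_\infty^\ell\le\E\,\Phi_d(s^d)\le\Phi_0(0)\le m\Big(\frac\ell k\Big)^{\ell/2}=m\Big(\frac\delta2\Big)^\ell\le\frac{\delta^\ell}4 .
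\]
Markov's inequality completes the proof.
\end{proof}

\paragraph{Heavy Children.}
For $c\in H$ let $k_c:=\lceil kw_c\rceil$. A \emph{hint} is an element of $\prod_{c\in H}U_{k_c}$. We run \Round{} on $H$ once for every hint, and collect the results in a list
\[
\mathcal N:=\Big\{\Round(t):\ t\in\prod_{c\in H}U_{k_c}\Big\}\subseteq\prod_{c\in H}F_c .
\]

\begin{lemma}
\label{lem:heavy}
There are at most $m^{2kW}$ hints. For every $x^*\in\prod_{c\in H}F_c$, the list $\mathcal N$ contains a tuple $x$ with
\[
\Big\|\sum_{c\in H}A_c(x_c-x^*_c)\Big\|_\infty\le2\delta .
\]
\end{lemma}

\begin{proof}
A heavy child has $kw_c>1$, and hence $k_c\le2kw_c$. Thus $\sum_{c\in H}k_c\le2kW$, which bounds the number of hints.

Let $X_c:=x^*_c$, and let $T_c$ be a $k_c$-sample of $x^*_c$, independently for each $c\in H$. Then $T=(T_c)_{c\in H}$ is a random hint. By \eqref{eq:range}, $(A_c(X_c-T_c))_j$ is a sum of $k_c$ independent mean-zero variables of absolute value at most $\rho_c(j)/k_c$. The squares of these bounds sum to
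\[
\frac{\rho_c(j)^2}{k_c}\le\frac{\rho_c(j)\,w_c}{kw_c}=\frac{\rho_c(j)}k .
\]
By Lemma~\ref{lem:round}, with probability at least $3/4$ the tuple $x=\Round(T)$ satisfies $\|\sum_{c\in H}A_c(x_c-T_c)\|_\infty\le\delta$.

Lemma~\ref{lem:round} holds for arbitrary nonempty sets $F_c\subseteq U$, so we may also apply it with the singletons $\{x^*_c\}$ in their place. This shows that $\|\sum_{c\in H}A_c(x^*_c-T_c)\|_\infty\le\delta$ with probability at least $3/4$. Some hint satisfies both inequalities, and the triangle inequality gives the claim.
\end{proof}

\paragraph{Light Children.}
Once the heavy children have been assigned strategies, the light ones need no enumeration of tuples.

\begin{lemma}
\label{lem:light}
Given $x\in\prod_{c\in H}F_c$, one can deterministically compute, with $(|\Ch(q)|+1)\,|U|\,\mathrm{poly}(m,1/\varepsilon)$ operations, a tuple $\xi\in\prod_{c\in L}F_c$ with the following property. If some $\xi^*\in\prod_{c\in L}F_c$ satisfies $R(y,u(x,\xi^*))\le12\delta$, then $R(y,u(x,\xi))\le15\delta$.
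\end{lemma}

\begin{proof}
For $\eta\in(\Delta^m)^L$, let $g(\eta)$ be the vector with coordinates
\[
g(\eta)_{ij}:=u(x,\eta)_j-u(x,\eta)_i-12\delta,\qquad i\in\supp y,\ j\in[m].
\]
The map $g$ is affine, and the largest coordinate of $g(\eta)$ is $R(y,u(x,\eta))-12\delta$. All coordinates lie in $[-2,2]$, so $\|g(\eta)\|_2^2\le4m^2$.

Write $h_+$ for the coordinatewise positive part of a vector $h$. Put $M:=4m^2/\delta^2$ and $h^0:=0$. For $\nu=1,\dots,M$, choose $\eta^\nu\in\prod_{c\in L}F_c$ minimizing $\langle h^{\nu-1}_+,g(\eta^\nu)\rangle$, and set $h^\nu:=h^{\nu-1}+g(\eta^\nu)$. The objective is a constant plus one term for each light child, so it is minimized by scanning each $F_c$ separately. Finally, put
\[
t:=\frac1M\sum_{\nu=1}^M\eta^\nu,\qquad\xi:=\Round(t),
\]
where \Round{} is run on $L$. This takes the stated number of operations.

Suppose that $\xi^*$ exists. Then $g(\xi^*)\le0$ coordinatewise, so each of the $M$ minima is nonpositive. Therefore
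\[
\|h^\nu_+\|_2^2\le\|h^{\nu-1}_++g(\eta^\nu)\|_2^2\le\|h^{\nu-1}_+\|_2^2+4m^2 .
\]
It follows that every coordinate of $g(t)=h^M/M$ is at most $2m/\sqrt M=\delta$. In other words, $R(y,u(x,t))\le13\delta$.

To analyze the rounding, let $T_c:=t_c$, and let $X_c$ be a uniformly random term of the sequence $\eta^1_c,\dots,\eta^M_c$, independently for each $c\in L$. Then $(A_c(X_c-T_c))_j$ has mean zero and absolute value at most $\rho_c(j)$. Since $c$ is light, $\rho_c(j)^2\le\rho_c(j)/k$. By Lemma~\ref{lem:round}, the inequality $\|\sum_{c\in L}A_c(\xi_c-t_c)\|_\infty\le\delta$ holds with positive probability. Neither $\xi$ nor $t$ is random, so it simply holds. Now \eqref{eq:stable} gives $R(y,u(x,\xi))\le15\delta$.
\end{proof}

We can now assemble the main theorem. Running time is measured in arithmetic operations and comparisons.

\begin{theorem}
\label{thm:main}
Let $\varepsilon\in(0,1]$. Consider an $n$-player, $m$-action polymatrix game on a tree, with utilities in $[0,1]$ and heavy load $W$ at accuracy $\varepsilon$. Algorithm~\ref{alg:main} deterministically computes an $\varepsilon$-well-supported Nash equilibrium of this game in time
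\[
n\cdot m^{O\left(\frac{(1+W)\log m}{\varepsilon^2}\right)} .
\]
In particular, for normalized games the time is $n\cdot m^{O(\log m/\varepsilon^2)}$.
\end{theorem}

\begin{proof}
The procedure $\Extend(q,z,y)$ builds the list $\mathcal N$. For each $x\in\mathcal N$, it computes $\xi$ by Lemma~\ref{lem:light} and tests whether $R(y,u(x,\xi))\le15\delta$. It returns the first tuple $(x,\xi)$ that passes, and fails if none does. The test guarantees soundness.

For completeness, suppose that some tuple in $\prod_{c\in\Ch(q)}F_c$, with heavy part $x^*$ and light part $\xi^*$, satisfies $R(y,u(x^*,\xi^*))\le8\delta$. Lemma~\ref{lem:heavy} provides $x\in\mathcal N$ with $\|u(x,\xi^*)-u(x^*,\xi^*)\|_\infty\le2\delta$. By \eqref{eq:stable}, $R(y,u(x,\xi^*))\le12\delta$. By Lemma~\ref{lem:light}, the tuple computed for this $x$ passes the test. Lemma~\ref{lem:dp} now shows that the algorithm is correct.

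By Lemmas~\ref{lem:heavy} and~\ref{lem:light}, one call to \Extend{} at $q$ uses at most
\[
m^{2kW}\,(|\Ch(q)|+1)\,|U|\,\mathrm{poly}(m,1/\varepsilon)
\]
operations. There are $|U|^2$ calls for each player. Since $\sum_q(|\Ch(q)|+1)<2n$ and $|U|\le m^k$, the total is
\[
n\cdot m^{(3+2W)k}\,\mathrm{poly}(m,1/\varepsilon).
\]
As $k=\Theta(\log m/\varepsilon^2)$, the polynomial factor is absorbed and the first bound follows. The second follows because normalized games have $W=O(1)$, by \eqref{eq:normalized}.
\end{proof}

The operation count does not conceal large numbers. Suppose that the matrix entries are multiples of $2^{-\lambda}$ of absolute value at most $2^\lambda$. Then all payoffs, targets, inner products and potentials in the algorithm have the common denominator $(2^\lambda\,k!\,M)^\ell$, and they have $(\lambda+\log n)\,\mathrm{poly}(m,1/\varepsilon)$ bits. Charging for individual bits therefore multiplies the bounds of Theorem~\ref{thm:main} only by $\mathrm{poly}(\lambda+\log n)$.

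\end{document}
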